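# On the Price of Commitment in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A goal-conditioned hierarchy names a subgoal before it sees the noise, and must then reach it. Liu and Jing (2026) split the resulting loss into an execution gap and a policy gap. We determine the worst-case order of both gaps for minimum-time goal reaching. Suppose that actions deviate with probability at most $p$, that a deviation can be made or undone in $\Delta$ expected frames, that subgoals lie within $c$ frames, and that about $N$ states are this close. Then a fully committed hierarchy is within a factor

$$1+O\Big(\min\big\{p\Delta,\ \Delta\sqrt{p\log N/c}\,\big\}\Big)$$

of the unrestricted optimum, provided the minimum is below an absolute constant. The bound does not depend on the length of the task or the depth of the hierarchy, and each gap separately attains its order. We also show that interrupting only at teleportations removes the dependence on their range. Finally, for fixed $\Delta$ and $\varepsilon$, a stochastic shortest-path problem with $n$ states can be solved within a factor $1+\varepsilon$ by $O(\log n)$ Bellman sweeps followed by a deterministic shortest-path computation.

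## 1 Introduction

Subgoals shorten the horizon of a control problem: a child policy solves short tasks, and its parent puts them in sequence. In a deterministic environment nothing is lost, because any state on a shortest path is a perfect subgoal. A stochastic environment raises a harder question: how much does it cost to name the next subgoal in advance? The optimal policy may spread over many states and visit none of them with substantial probability.

Liu and Jing (2026) distinguish *Semi-Markov Execution* (SME), which finishes each subtask, from *Markov Execution* (ME), which chooses again at every frame. The *execution gap* is the gain from deploying an SME-optimal policy with ME. The *policy gap* is the further gain from optimizing for ME. They prove that both gaps are nonnegative in two-level hierarchies, and they observe experimentally that the gains depend on the probability and spatial structure of random transitions. They do not bound either gap. The guarantees for recursive subgoal methods, in turn, assume deterministic dynamics (Jurgenson et al., 2020; Park et al., 2025).

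This paper makes three contributions.

**We first bound the loss of a committed hierarchy at any depth.** Under local noise, every task has a fixed sequence of nearby subgoals whose total cost is almost optimal. The relative loss decreases as the subgoals are allowed to lie farther away. In every two-dimensional grid maze with slip probability at most $1/3$, it is $O(\sqrt{\log c/c})$.

**We then show that the bound is sharp for each gap.** In one family of environments the whole loss is an execution gap, and in another it is a policy gap. Both match the upper bound in $p$, $\Delta$, $c$ and $N$ simultaneously.

**Finally, we derive rules for interruption and planning.** An agent can commit through local noise and interrupt only when teleported. The stochastic part of planning can also be confined to a logarithmic horizon, which extends divide-and-conquer planning to environments in which every transition is random.

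**Setting.** The environment is a finite communicating MDP with $n\ge2$ states and reward $-1$ per frame. Goals and subgoals are the cells of a partition of the state space. If every cell is a single state, we speak of *state goals*. Let $d(s,w)$ be the least expected time to enter cell $w$ from state $s$, over all primitive-action policies. Logarithms are natural unless a base is shown. Appendix A discusses earlier work, and Appendix B contains the complete proofs.

## 2 A quantitative theory of the two gaps

**Subgoal hierarchies.** For each cell $w$, a child task follows a stationary policy that attains $d(\cdot,w)$. It knows nothing about its parent's goal. The root has goal $g$ and a *range* $c$: at $s$ it may call $w$ if $0<d(s,w)\le c$. A task ends when its own goal or an ancestor's goal is entered.

Following Liu and Jing (2026), we compare three expected times, which are the negatives of their returns $J_{\mathcal C},J_{\mathcal B},J_{\mathcal A}$.

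- $T_{\mathcal C}$ is the least expected time under SME.
- $T_{\mathcal B}$ is the time obtained by consulting the SME-optimal root policy at every frame. The current subgoal is kept instead if continuing it has strictly better SME value. This can happen only after it has drifted out of range.
- $T_{\mathcal A}$ is the least expected time when the root may keep or replace its subgoal at every frame.

The interruption theorem of Sutton et al. (1999) gives $T_{\mathcal B}\le T_{\mathcal C}$. Hence

$$d(s,g)\le T_{\mathcal A}\le T_{\mathcal B}\le T_{\mathcal C}.$$

An upper bound on $T_{\mathcal C}-d(s,g)$ therefore bounds both the execution gap $T_{\mathcal C}-T_{\mathcal B}$ and the policy gap $T_{\mathcal B}-T_{\mathcal A}$.

**Strength and spatial structure of noise.** Define

$$\rho(x,y)=\max_w|d(x,w)-d(y,w)|.$$

For state goals this equals $\max\{d(x,y),d(y,x)\}$. Let $r$ be the largest $\rho$-diameter of a cell, so that $r=0$ for state goals.

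For each state and action, fix any *nominal successor* $f(s,a)$. The *displacement* of the actual successor $s'$ is $Z=\rho(s',f(s,a))$. The noise enters our bound through

$$\psi(\lambda)=\max_{s,a}\ \mathbb E\min\{\lambda Z^2/2,\ 2Z\},\qquad\lambda>0.$$

Small displacements are charged quadratically, and large ones linearly. For $\Delta\ge1$, the environment has *$(p,\Delta)$-noise* if $Z\le\Delta$ and $\Pr(Z>0)\le p$ for every $(s,a)$. Nominal moves need not be reversible.

The *neighborhood* of $s$ consists of the cells $w$ with $d(s,w)\le c$, together with the cells that can be entered from them in one transition. Let $N$ be the largest number of cells in a neighborhood.

**Choosing a destination in advance.** The central fact is that reaching one preselected member of a set costs little more than reaching the set.

**Lemma 2.1 (Commitment).** *Let $F$ be a set of cells. Suppose that some policy started at $s$ is in a cell of $F$ at a stopping time $\tau$ with finite mean. Then, for every $\lambda>0$,*

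$$\min_{w\in F}d(s,w)\le(1+\psi(\lambda))\,\mathbb E\tau+\frac{\log|F|}{\lambda}.$$

The proof tracks a soft minimum of the distances to the members of $F$. No single distance falls by more than one per frame in expectation. Adapting the destination to the noise therefore gains only through the curvature of the soft minimum. Applying the lemma repeatedly gives the main upper bound.

**Theorem 2.2 (Near-Optimal Commitment).** *Suppose that, for some $\lambda>0$,*

$$\eta:=\psi(\lambda)+\frac{8+\log N}{\lambda c}+\frac{1+r}{c}<\frac12 .$$

*For every goal $g$ and state $s\notin g$, there is a fixed sequence of cells $w_1,\dots,w_k=g$ whose hop lengths*

$$\ell_1=d(s,w_1),\qquad \ell_i=\max_{y\in w_{i-1}}d(y,w_i)\quad(i\ge2)$$

*satisfy*

$$\max_i\ell_i\le c,\qquad \sum_i\ell_i\le\frac{d(s,g)}{1-2\eta},\qquad k\le\Big\lceil\frac{d(s,g)}{(1-2\eta)c}\Big\rceil .$$

*In particular, $T_{\mathcal C}\le d(s,g)/(1-2\eta)$.*

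The root needs no feedback to choose these subgoals. Bounded jumps are not required either. If $\mathbb EZ^2\le\sigma^2$ for all $(s,a)$, optimizing $\lambda$ gives

$$\eta\le\sigma\sqrt{\frac{2(8+\log N)}{c}}+\frac{1+r}{c}.\tag{1}$$

**Arbitrary depth.** Call the children above level-1 tasks, and fix ranges $c=c_1\le c_2\le\cdots$. A level-$(j+1)$ task may call any level-$j$ task whose expected duration from the current state is positive and at most $c_j$. Each node is SME-optimal for its own goal, given its descendants. Write $T^{(j)}(s,g)$ for the expected time of a level-$j$ task.

**Corollary 2.3 (Depth Independence).** *Under the hypothesis of Theorem 2.2, $T^{(j)}(s,g)\le d(s,g)/(1-2\eta)$ for every $j$. If $c_j=2^{j-1}c$, this bound is also achieved with $1+\lceil\log_2k\rceil$ levels and at most two subtask calls per invocation above level 1.*

The same bound limits what any change of execution or policy can gain in this hierarchy. No compatibility condition between levels is needed.

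**A sharp law.** The next theorem identifies the worst-case order of each gap.

**Theorem 2.4 (Sharp Semi-Markov Suboptimality).** *Consider state goals.*

*(i) There are absolute constants $\vartheta_0,C>0$ with the following property. If the environment has $(p,\Delta)$-noise, $c\ge2$, and*

$$\vartheta:=\min\big\{p\Delta,\ \Delta\sqrt{p\log N/c}\,\big\}\le\vartheta_0,$$

*then $T_{\mathcal C}\le(1+C\vartheta)\,d(s,g)$ for all $s,g$.*

*(ii) Let $m\ge4$, $c\ge2m$ and $\Delta\ge1$ be integers, and let $p\in(0,1]$ satisfy $\vartheta_m:=\min\{p\Delta,\Delta\sqrt{pm/c}\}\le1$. There are two families of environments with $(p,\Delta)$-noise, $N=O(2^mc^3)$, and tasks of arbitrarily large length $d=d(s,g)$, such that*

$$\text{in the first,}\qquad T_{\mathcal A}=T_{\mathcal B}=d,\quad T_{\mathcal C}\ge(1+\vartheta_m/32)\,d;$$

$$\text{in the second,}\qquad T_{\mathcal A}=d,\quad T_{\mathcal B}=T_{\mathcal C}\ge(1+\vartheta_m/32)\,d.$$

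For $m\ge\log c$ we have $\log N=O(m)$, so the two parts match up to constants. The construction records the signs of recent noise in a register. The register is irrelevant to the final goal, but every intermediate subgoal specifies its contents.

**Slip and teleportation.** Consider any connected undirected graph on which a move is replaced, with probability $p<1/2$, by a move to a random neighbor. Walking toward a target reduces graph distance by at least $1-2p$ per frame in expectation. Thus $\Delta\le2/(1-2p)$.

In a two-dimensional grid with arbitrary walls, $N\le(2c+3)^2$. For $p\le1/3$ and sufficiently large $c$, both gaps are then $O(\sqrt{p\log c/c})\,d(s,g)$. Under uniform teleportation, $\Delta$ is instead comparable to the diameter. Equal event probabilities can therefore have very different costs.

## 3 Separating local control, interruption, and planning

**The design principle: leave local noise to the children.** Theorem 2.2 lets the upper levels treat a noisy environment as a deterministic graph. Interruption is then needed only for large jumps, and expectations over transitions are needed only at the lowest level. This section uses state goals.

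**Interrupt at jumps.** Start from a base environment with distance $d$. At each frame, with probability $q\in(0,1)$, replace its transition by a teleportation to a uniformly random state. Assume that teleportations are observed. Let $d_q$ be the optimal time in the new environment, and put $\mu=-\log(1-q)$.

**Theorem 3.1 (Jump-Triggered Interruption).**

*(i) Suppose the base environment has $(p,\Delta)$-noise, $2\mu\Delta\le1$, and every state $s$ has a subgoal sequence to $g$ of total length at most $(1+\varepsilon)d(s,g)$. Follow this sequence with the base children, and start a new sequence only after a teleportation. The expected time is at most*

$$\alpha\,n^{\alpha-1}d_q(s,g),\qquad\text{where }\alpha=(1+\varepsilon)(1+\mu p\Delta^2).$$

*(ii) Let the base environment be a deterministic two-way path on $n\ge16$ states, with $8\mid n$ and $q\le1/n$. For travel from one end to the other, (i) holds with $\alpha=1$. In contrast, every SME policy that chooses subgoals at most $n/8$ positions away takes expected time at least $(1+\Omega(qn))\,d_q$.*

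When it is small, the relative loss in (i) is $O((\varepsilon+qp\Delta^2)\log n)$. It does not involve the distance covered by a teleportation.

**Plan locally, then compose.** Set $M=12\Delta n$, and consider the following procedure.

1. Initialize $U_0(s,w)=M\,\mathbf 1\{s\ne w\}$. For $i<h$, set $U_{i+1}(w,w)=0$ and, for $s\ne w$,
$$U_{i+1}(s,w)=1+\min_a\mathbb E\,U_i(s',w).$$
2. Initialize $W=U_h$. Repeat $\lceil\log_2n\rceil$ times, simultaneously for all pairs,
$$W(s,g)\leftarrow\min_w\{W(s,w)+W(w,g)\}.$$

The result is the shortest-path distance for the edge weights $U_h$. To execute it, call the next state $w$ on a shortest path to $g$, using the $h$-step policy that attains $U_h(s,w)$. Choose again when $w$ is reached or $h$ frames have passed.

**Theorem 3.2 (Logarithmic-Horizon Planning).** *Under $(p,\Delta)$-noise, for every $\varepsilon\in(0,1]$ there is*

$$h=O\Big(\Big(\frac{p\Delta^2}{\varepsilon^2}+\Delta\Big)\log\frac{n\Delta}{\varepsilon}+\frac1\varepsilon\Big)$$

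*such that $d\le W\le(1+\varepsilon)d$ for all pairs of states. The execution rule reaches $g$ from $s$ in expected time at most $W(s,g)$.*

Value iteration started from zero needs at least $d(s,g)/(1+\varepsilon)$ sweeps to reach this relative accuracy. For fixed $\Delta$ and $\varepsilon$, the procedure above needs $O(\log n)$ rounds in total. It therefore has polynomial work and polylogarithmic arithmetic depth.

There is also a sequential consequence. Suppose that the numbers of actions and outcomes per state are bounded, and that only $\mathrm{poly}(h)$ states can reach any given state within $h$ transitions. Grid mazes satisfy this. For all other pairs $U_h=h+M$, and these edges are never used. Local sweeps followed by Dijkstra's algorithm then solve the problem for one goal in $n\cdot\mathrm{poly}(\log n,\Delta,1/\varepsilon)$ arithmetic operations.

## 4 Summary and future work

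For goal reaching, the execution gap and the policy gap have the same worst-case order. It is set by the probability and size of deviations, the subgoal range, and the logarithm of the number of nearby subgoals. Task length and hierarchy depth do not enter.

The results concern optimal subtask policies and planning with a known model. They do not measure the effects of finite training, and Theorem 2.2 gives no guarantee when $\eta\ge1/2$.

**Future work.** Three questions remain: whether the residual loss $T_{\mathcal A}-d$ can also attain the rate in Theorem 2.4, how the law extends to general rewards, and how many samples are needed to learn the subgoal sequences with function approximation.

## A Context within hierarchical reinforcement learning

**Suboptimality of hierarchies.** Sutton et al. (1999) proved that interruption improves option policies. The decomposition into two gaps and the comparison of slip with teleportation are due to Liu and Jing (2026). Wen et al. (2020) treat general rewards by solving each region for a set of exit profiles, whose size can be exponential in the number of exits. For goal reaching under local noise, Theorem 2.2 needs only one child per subgoal.

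Nachum et al. (2019) bound the loss caused by a goal representation, and Li et al. (2025) bound that of open-loop action chunks. Hansson and Wahlberg (2026) bound minimum-time rollout policies in terms of a one-step error. The elementary $p\Delta$ branch of Theorem 2.4 is an argument of that type. To our knowledge, the square-root branch and the matching lower bounds are new.

**Composition of distances.** Combining Bellman updates with the triangle inequality goes back to Kaelbling (1993). Jurgenson et al. (2020) and Park et al. (2025) develop logarithmic-depth recursions for deterministic environments. Chowdhury et al. (2026) analyze the optimism of transitive backups under noise and combine them with temporal differences. Steccanella et al. (2026) note that a shortest-path computation finds the best chain of options that reach their landmarks with probability one. Our contribution is to bound the distance between that chain and the unrestricted optimum.

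Papadimitriou and Tsitsiklis (1987) showed that deterministic MDPs admit fast parallel algorithms, while general MDPs are P-complete. Theorem 3.2 gives a fast parallel approximation for a broad stochastic class.

**Sources of the method.** The closest mathematical precedent is Tessera (2018), following Alexander (1997). He uses concentration and a count of nearby points to show that the average distance in first-passage percolation has approximate midpoints, with relative error $O(\sqrt{\log c/c})$. We use the same principle for controlled processes. Lemma 2.1 is also related to the Varopoulos–Carne bound for reversible random walks; see Lyons and Peres (2016). The soft-minimum potential is standard in prediction with expert advice (Cesa-Bianchi and Lugosi, 2006).

## B Theoretical proofs

We use two standard facts. First, a finite decision problem with nonnegative costs has an optimal stationary deterministic policy. Second, for every action,

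$$d(s,w)\le1+\mathbb E\,d(s',w),\tag{2}$$

with equality for an optimal action when $s\notin w$.

### B.1 Step 1: The Commitment Lemma

Write $\psi=\psi(\lambda)$. For $u\in\mathbb R^F$, define

$$\Phi(u)=-\frac1\lambda\log\sum_{w\in F}e^{-\lambda u_w}.$$

This function is concave and nondecreasing in every coordinate. It satisfies $\Phi(u+t\mathbf 1)=\Phi(u)+t$ and

$$\min_wu_w-\frac{\log|F|}{\lambda}\le\Phi(u)\le\min_wu_w.\tag{3}$$

Its gradient $\nu$ at $u$ is a probability vector. For any $z\in\mathbb R^F$,

$$\Phi(u+z)-\Phi(u)-\langle\nu,z\rangle
=-\frac1\lambda\log\sum_w\nu_we^{-\lambda(z_w-\langle\nu,z\rangle)}
\ge-\min\Big\{\frac{\lambda\|z\|_\infty^2}{2},\,2\|z\|_\infty\Big\}.$$

The quadratic bound is Hoeffding's lemma. The linear bound follows from $|z_w-\langle\nu,z\rangle|\le2\|z\|_\infty$.

Fix a state $x$ and an action $a$. Take $u=d(f(x,a),\cdot)$ and $z=d(x',\cdot)-u$, where $x'$ is the random successor. Then $\|z\|_\infty\le Z$. The last inequality, concavity, and (2) give, in turn,

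$$\mathbb E\,\Phi(d(x',\cdot))\ge\Phi(u)+\langle\nu,\mathbb Ez\rangle-\psi
\ge\Phi(u+\mathbb Ez)-\psi
\ge\Phi(d(x,\cdot))-1-\psi .$$

Thus $\Phi(d(X_i,\cdot))+(1+\psi)i$ is a submartingale under every policy. Its increments are bounded and $\mathbb E\tau<\infty$, so optional stopping applies. At time $\tau$ one coordinate of $d(X_\tau,\cdot)$ is zero, so $\Phi\le0$ there. Hence $\Phi(d(s,\cdot))\le(1+\psi)\mathbb E\tau$, and (3) proves Lemma 2.1. ∎

### B.2 Step 2: Near-optimal commitment at any depth

Put $t=(1-2\eta)c$.

**Claim.** *If $D:=d(x,g)>t$, there are a cell $w$ and a state $y\in w$ with $d(x,w)\le c-r$ and $d(y,g)\le D-t$.*

**Proof.** Run the optimal policy for $g$ from $x$. Let $Y_i=d(X_i,g)$, and let $\tau\ge1$ be the first time that $Y_i\le D-t$. This occurs no later than the arrival at $g$. By (2) and optional stopping,

$$\mathbb E\tau=D-\mathbb EY_\tau\le t+\mathbb E[Y_{\tau-1}-Y_\tau].$$

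We bound the last decrease. Let $Z_i$ be the displacement from time $i$ to $i+1$, and let $\mathbb E_i$ denote conditional expectation at time $i$. Before $\tau$,

$$Y_i-Y_{i+1}=1+\mathbb E_iY_{i+1}-Y_{i+1}\le1+\mathbb E_iZ_i+Z_i .$$

When $Z_i>4/\lambda$, the minimum in the definition of $\psi$ equals $2Z_i$. Therefore $\mathbb E_i[Z_i\mathbf 1\{Z_i>4/\lambda\}]\le\psi/2$. It follows that $\mathbb E_iZ_i\le4/\lambda+\psi/2$ and

$$\mathbb EZ_{\tau-1}\le\frac4\lambda+\mathbb E\sum_{i<\tau}Z_i\mathbf 1\{Z_i>4/\lambda\}\le\frac4\lambda+\frac\psi2\,\mathbb E\tau .$$

Since $\tau\ge1$, these estimates give

$$\mathbb E\tau\le\frac{t+1+8/\lambda}{1-\psi}.$$

Let $\tau'$ be the earlier of $\tau$ and the first entry into a cell $w$ with $d(x,w)>c$. Let $F$ consist of the cells in the neighborhood of $x$ that either satisfy $d(x,w)>c$ or contain a state $y$ with $d(y,g)\le D-t$. At time $\tau'$ the process is in a cell of $F$, and $|F|\le N$. By Lemma 2.1, some $w\in F$ satisfies

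$$d(x,w)+r\le\frac{1+\psi}{1-\psi}\Big(t+1+r+\frac{8+\log N}{\lambda}\Big)
=\frac{1+\psi}{1-\psi}(1-\eta-\psi)\,c\le c .$$

The last step uses $\eta\ge\psi$ and $(1+\psi)(1-2\psi)\le1-\psi$. Since $d(x,w)\le c$, this cell belongs to $F$ because it contains a state $y$ as required. ∎

**Proof of Theorem 2.2.** Set $x_0=s$. While $d(x_i,g)>t$, apply the claim to $x_i$, obtaining a cell $w_{i+1}$ and a state $x_{i+1}\in w_{i+1}$. Let $k-1$ be the first index with $d(x_{k-1},g)\le t$, and set $w_k=g$.

If $k=1$, all conclusions are immediate. Otherwise,

$$t<d(x_{k-2},g)\le d(s,g)-(k-2)t,$$

which gives $k\le\lceil d(s,g)/t\rceil$.

Changing the starting state within a cell changes a distance by at most $r$. Hence $\ell_1\le c-r$, $\ell_i\le c$ for $1<i<k$, and $\ell_k\le d(x_{k-1},g)+r\le t+r\le c$. Summing,

$$\sum_i\ell_i\le(k-1)c+d(x_{k-1},g)\le\frac{(k-1)t+d(x_{k-1},g)}{1-2\eta}\le\frac{d(s,g)}{1-2\eta}.$$

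The root can call these subgoals in order, skipping any that contains the current state. An early arrival at $g$ only shortens the episode. ∎

**Proof of Corollary 2.3.** A node can pass its own goal to a child. By induction, $T^{(j)}(x,w)=d(x,w)$ whenever $d(x,w)\le c$. Every level above the first can therefore call the hops of Theorem 2.2 in order, which proves the first assertion.

For the second, group the hops in a balanced binary tree. By induction, a level-$j$ task completes a group of at most $2^{j-1}$ consecutive hops in expected time at most the sum of their lengths. This sum is at most $c_j$, so its parent may call it. Two such calls cover a group of up to $2^j$ hops. ∎

### B.3 Step 3: The sharp law

**Proof of Theorem 2.4(i).** Suppose first that $\vartheta=p\Delta$. Let $f$ be the nominal successor of an action that is optimal for $g$ at $x\ne g$. By (2),

$$d(x,f)\le1+p\Delta\le c,\qquad d(f,g)\le d(x,g)-(1-p\Delta).$$

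Calling successive nominal successors gives $T_{\mathcal C}\le\frac{1+p\Delta}{1-p\Delta}\,d(s,g)$.

Otherwise $p>(\log N)/c$, so $\vartheta\ge(\log N)/c\ge(\log2)/c$. Equation (1) with $\sigma^2=p\Delta^2$ gives $\eta=O(\vartheta)$, and Theorem 2.2 applies. ∎

**Proof of Theorem 2.4(ii).** Put $b=\lceil c/m\rceil$ and $B=b-1$. Then

$$B\ge b/2,\qquad c/m\le b\le2c/m,\qquad 2b\le c.$$

Let $\zeta$ equal $+1$ and $-1$ with probability $p/2$ each, and $0$ otherwise. Let $S_i$ be a sum of $i$ independent copies of $\zeta$. Write $y^\pm=\max\{\pm y,0\}$, and put $a=\mathbb ES_B^-=\frac12\mathbb E|S_B|$.

With $v=pB$, we have $\mathbb ES_B^2=v$ and $\mathbb ES_B^4\le v+3v^2$. Hölder's inequality gives $\mathbb E|S_B|\ge v/\sqrt{1+3v}\ge\frac12\min\{v,\sqrt v\}$. Also $\mathbb E|S_B|\le\min\{v,\sqrt v\}$. Consequently,

$$\frac{\vartheta_m}{8}\le\frac{\Delta a}{b}\le\frac{\vartheta_m}{2}\le\frac12.\tag{4}$$

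*The environment.* Take any integer $K$ with $Kb>c$ and $K\Delta a\ge2$, and put $D=Kb+c$. The environment is a corridor with layers $0,\dots,D$. It has $K$ blocks followed by a tail.

In block $k\in\{0,\dots,K-1\}$, layer $x=kb+j$, with $0\le j\le B$, contains states $(x,z,u)$. Here $z$ is an integer with $|z|\le j+1$, and $u\in\{0,1\}^m$ is a register. The tail contains the states $(x,0,u)$ for $Kb\le x<D$. Layer $D$ is the single state $g$. The start is $s_0=(0,0,0^m)$. The moves are as follows.

- For $j<B$, *forward* leads to $(x+1,z+\zeta,u)$. The nominal successor has $\zeta=0$.
- For $j=B$, *forward* leads to $(x+1,0,u')$. The register $u'$ drops the oldest bit of $u$ and records the bit $\mathbf 1\{z\ge0\}$.
- Within a block, a *sideways* move changes $z$ by $\pm1$, within the allowed range. It follows a forced path of $\Delta$ frames, whose states keep the same layer and register.
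- In the tail, the only move is a deterministic forward step. It keeps the register until $g$ is entered.

Add a forced return path of length $\Lambda$ from $g$ to $s_0$, and delete unreachable states. The resulting MDP is communicating. Sideways moves join each noisy outcome to its nominal successor in both directions, so it has $(p,\Delta)$-noise.

Clearly $d(s_0,g)=D$. Within $c+1$ transitions one can reach $O(c)$ layers, $O(c)$ positions per layer, $2^m$ registers, and $O(c)$ states on each forced path. Hence $N=O(2^mc^3)$.

*Children do not overshoot.* Say that a corridor state $w\ne g$ is *ahead* of a state if it can be reached from that state without passing through $g$. All outcomes of one action have the same states ahead.

A state that is ahead can be reached surely within $\Lambda_0$ frames, where $\Lambda_0$ does not depend on $\Lambda$: follow a fixed path and correct each deviation sideways. Choose $\Lambda>\Lambda_0+c+1$. An optimal child then always keeps its subgoal ahead.

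From within a block, $g$ is more than $c$ frames away. Every subgoal called there is therefore ahead, differs from $g$, and lies at most $c$ layers farther on.

*The SME value.* Define

$$H_j(z)=\min\big\{\mathbb E(z+S_{B-j})^-,\ \mathbb E(z+1+S_{B-j})^+\big\}.$$

By symmetry, $H_j(z)=H_j(-1-z)$, and the first term attains the minimum for $z\ge0$. For such $z$, we have $H_j(z)-H_j(z+1)=\Pr(z+S_{B-j}<0)$. Since $\mathbb ES_i^-$ is nondecreasing in $i$, it follows for all $z$ that

$$H_j(z)\le H_0(0)=a,\qquad |H_j(z)-H_j(z+1)|\le\tfrac12.\tag{5}$$

We claim that, at layer $x=kb+j$,

$$T_{\mathcal C}(x,z,u)=D-x+\Delta\big[H_j(z)+(K-1-k)a\big].\tag{6}$$

For the upper bound, call the entry state of the next block, with the new bit chosen to attain $H_j(z)$. Moving forward and correcting just before the recording step takes expected time $b-j+\Delta H_j(z)$. By (4) and (5), this is at most $2b\le c$, so the call is allowed. Repeat for each block, and then call $g$.

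For the lower bound, take a deterministic optimal root policy. Every call made within a block ends at its subgoal, so these calls form a deterministic sequence. Consider the call during which a given block's bit is recorded. It covers at most $c$ layers, and hence at most $\lceil c/b\rceil\le m$ recording steps. Its subgoal's register therefore specifies that bit. Thus every remaining bit has a value fixed in advance.

In the current block, the remaining noise has the law of $S_{B-j}$ under any policy. Recording $1$ requires at least $(z+S_{B-j})^-$ sideways moves, and recording $0$ requires at least $(z+1+S_{B-j})^+$. The expected number is at least $H_j(z)$. Each later block likewise requires at least $a$. This proves (6).

The lower bound also applies when the root first finishes an earlier subgoal, because that subgoal is still ahead and within $c$ layers. Hence, within the blocks, the rule defining $T_{\mathcal B}$ never keeps an old subgoal in preference to the SME-optimal choice.

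*The execution gap.* Suppose the child chosen by the SME-optimal root at a state $y=(x,z,u)$ begins with a sideways move to $\tilde y$. After $\Delta$ frames of SME the agent is at $\tilde y$. Any unfinished subgoal is still within range, because deterministic optimal steps reduce the distance to it. Therefore $T_{\mathcal C}(y)\ge\Delta+T_{\mathcal C}(\tilde y)$, contradicting (5) and (6).

The chosen child thus always begins by moving forward, and $T_{\mathcal A}=T_{\mathcal B}=D$ at $s_0$. By (4), (6), and $D\le2Kb$,

$$\frac{T_{\mathcal C}-D}{D}=\frac{K\Delta a}{D}\ge\frac{\vartheta_m}{16}.$$

*The policy gap.* Add a new start $s_*$ with two actions. One leads to $s_0$. The other enters a forced lane that reaches $g$ after a total of

$$D'=D+1+\lceil K\Delta a/2\rceil$$

frames. Redirect the return path to $s_*$, and enlarge $\Lambda$ as needed. The bounds on the noise and on $N$ still hold, and $d(s_*,g)=D+1$.

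By the preceding lower-bound argument, SME through the corridor takes expected time at least $D+1+K\Delta a>D'$. The SME-optimal root therefore enters the lane. Interruption cannot undo that choice, so $T_{\mathcal B}=T_{\mathcal C}=D'$.

An ME root can instead call $s_0$ and continue as in the first family, so $T_{\mathcal A}=D+1$. Since $D+1\le2Kb$, the relative policy gap is at least $\Delta a/(4b)\ge\vartheta_m/32$. ∎

### B.4 Step 4: Jump-triggered interruption

Under $(p,\Delta)$-noise, the variable $\xi=d(s',w)-\mathbb E\,d(s',w)$ satisfies $|\xi|\le2\Delta$ and $\mathbb E\xi^2\le p\Delta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb Ee^{\theta\xi}\le e^{\theta^2p\Delta^2}\qquad\text{whenever }2|\theta|\Delta\le1.\tag{7}$$

**Proof of Theorem 3.1(i).** Consider a strategy that starts afresh after each teleportation. Let $\tau$ be its arrival time at $g$ in the base environment, and put $V(s)=\mathbb E_s(1-q)^\tau$. A bar denotes the uniform average over states.

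An attempt from $s$ fails with probability $1-V(s)$ and has mean duration $(1-V(s))/q$. The expected time $T$ with teleportation therefore satisfies $T(s)=(1-V(s))(1/q+\bar T)$. Averaging and solving gives

$$T(s)=\frac{1-V(s)}{q\bar V}.\tag{8}$$

One stationary policy maximizes $V$ at all states simultaneously. If its value is $V_*$, then (8) gives $d_q(s,g)=(1-V_*(s))/(q\bar V_*)$.

Take $\theta=\mu/(1+\mu p\Delta^2)$, so that $\theta+\theta^2p\Delta^2\le\mu$. By (2) and (7), $\exp(-\theta d(X_i,g)-\mu i)$ is a nonnegative supermartingale under every base policy. Hence $V_*(s)\le e^{-\theta d(s,g)}$. For the subgoal strategy, Jensen's inequality gives

$$V(s)\ge e^{-\mu(1+\varepsilon)d(s,g)}\ge V_*(s)^\alpha .$$

Since $\alpha\ge1$, we obtain $1-V\le\alpha(1-V_*)$ and $\bar V\ge(\bar V_*)^\alpha$. Finally, $\bar V_*\ge1/n$ because $V_*(g)=1$. Substitution in (8) proves the bound. ∎

**Proof of Theorem 3.1(ii).** Number the states $1,\dots,n$, with start $1$ and goal $n$. The base environment allows $p=\varepsilon=0$, so $\alpha=1$. By (8), optimal children walk straight toward their subgoals.

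Here $V_*(x)=(1-q)^{n-x}\ge1/4$. Thus $d_q(1,n)\le4n$ and

$$d_q(x-1,n)-d_q(x,n)=V_*(x)/\bar V_*\ge1/4 .$$

A leftward action at an interior state therefore has Bellman gap at least $(1-q)/2\ge1/4$.

With probability at least $qn/16$, the first teleportation occurs within $n/8$ frames. The subgoal is then at a position at most $n/4$. With conditional probability at least $3/8$, the agent lands in $[n/2,n-1]$ and is not teleported during the next $n/4$ frames. Under SME it moves left throughout those frames.

For a policy with finite expected time, the excess over $d_q$ equals the expected sum of its Bellman gaps. This is $\Omega(qn^2)$, as required. ∎

### B.5 Step 5: Logarithmic-horizon planning

**Proof of Theorem 3.2.** If a transition from $x$ to $y$ has positive probability, then (2) gives $d(x,y)\le1+2\Delta$. All distances are therefore at most $3\Delta n=M/4$.

Let $\tau_w$ be the arrival time at $w$. Finite-horizon dynamic programming gives

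$$U_h(s,w)=\min_\pi\mathbb E^\pi\big[\min\{\tau_w,h\}+M\mathbf 1\{\tau_w>h\}\big].$$

Since $U_0\ge d$, monotonicity of the Bellman update gives $U_h\ge d$. The triangle inequality then gives $W\ge d$.

By (1) and $N\le n$, we can choose $c=O(p\Delta^2\log n/\varepsilon^2+1/\varepsilon)$ so that $1/(1-2\eta)\le1+\varepsilon/3$. Set

$$\theta=\frac1{2\Delta(1+p\Delta)},\qquad h=\Big\lceil2c+\frac2\theta\log\frac{3M}{\varepsilon}\Big\rceil .$$

This $h$ has the stated order, and $\theta p\Delta^2\le1/2$.

Suppose $0<d(s,w)\le c$, and run the optimal policy for $w$. By (7), the process $\exp(\theta d(X_i,w)+\theta i/2)$, stopped at $\tau_w$, is a supermartingale. Hence

$$\Pr(\tau_w>h)\le e^{\theta c-\theta h/2}\le\frac{\varepsilon}{3M}.$$

It follows that $U_h(s,w)\le d(s,w)+\varepsilon/3\le(1+\varepsilon/3)d(s,w)$. Summing along the sequence of Theorem 2.2 gives

$$W(s,g)\le(1+\varepsilon/3)^2d(s,g)\le(1+\varepsilon)d(s,g).$$

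In particular, $W\le M/2$ everywhere.

Consider one call from $s$ to the next state $w$ on a shortest path. Let $\sigma=\min\{\tau_w,h\}\ge1$ be its duration. Then

$$W(s,g)=\mathbb E\sigma+M\Pr(\tau_w>h)+W(w,g)\ge\mathbb E\big[\sigma+W(X_\sigma,g)\big].$$

Summing over successive calls and using $W\ge0$ bounds the expected total time by $W(s,g)$. Stopping at an earlier visit to $g$ only reduces it. ∎
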